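# THE DOMAINS OF LEGENDRE TRANSFORMS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## SECTION ONE

### Introduction

When $f$ is differentiable and strictly convex on an open convex set $C$, its classical Legendre transform is defined on the set $\Omega=\nabla f(C)$. We call such a set a *Legendre domain*. Our object is to determine how far a smoothly bounded Legendre domain in the plane can depart from convexity. We begin with what is already known.

Dennis [5] proved that a Legendre domain is open. Rockafellar's thesis [10, Theorem C-K and the discussion following it] shows that it is convex if $f$ becomes infinitely steep at the boundary of $C$. Without steepness, convexity can fail [11]. This leaves the question of which sets do occur. On the line they are the open intervals, so the plane is the first case of interest.

By a *smooth domain* we mean a bounded domain $\Omega\subset\mathbb R^2$ whose boundary is a $C^\infty$ simple closed curve. Let $\gamma(s)$, $s\in\mathbb R$, traverse this curve counterclockwise by arc length. Let $n(s)$ be a continuous determination of the angle of the outward normal. The *back-turn* of $\Omega$ is

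$$\Delta=\max_{t\le s}\,\big(n(t)-n(s)\big). \tag{1.1}$$

Thus $-\Delta$ is the least total curvature of a boundary arc, and $\Delta=0$ exactly when $\Omega$ is convex.

In earlier work the critical back-turn is $\pi$. This is the constant in Kaplan's theorem on close-to-convex domains [7], whose complements are unions of non-crossing half-lines [8]. It appears again in optimal transport, where the optimal maps are gradients of convex functions [1]. For suitably bounded densities these maps are continuous if the target is convex [2]. Chodosh, Jain, Lindsey, Panchev and Rubinstein [4] proved that they are discontinuous if the source is convex and the target has back-turn greater than $\pi$. Theirs is the closest earlier result known to us. Related obstructions for prescribed pairs of domains are due to Wolfson [13] and Urbas [12]. We know of no earlier criterion for a given domain to be the gradient image of *some* convex domain.

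We shall prove that the largest back-turn which guarantees this property is a right angle:

> Every smooth domain with $\Delta\le\pi/2$ is a Legendre domain (5-A). For every value of $\Delta$ strictly between $\pi/2$ and $\pi$ there are smooth domains, arbitrarily close to a disc in the Hausdorff distance, which are not gradient images of any differentiable convex function on any open convex set (5-B).

The positive statement comes from an exact criterion. Call a Legendre domain *nondegenerate* if $C$ can be taken bounded and $f$ of class $C^2$, with positive definite Hessian, on a neighborhood of $\operatorname{cl}C$. In §2 we define the "escape lines" of $\Omega$, using only the boundary curve. Theorem 3-A says that a smooth domain is a nondegenerate Legendre domain if and only if $\Delta<\pi$ and an escape line issues from each of its points. The function $f$ is constructed in §4.

All our results concern smooth planar domains, and the exact criterion concerns the nondegenerate case. The counterexamples in 5-B exclude degenerate functions as well. We do not settle the problem in higher dimensions.

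## SECTION TWO

### Escape Lines and Exit Fields

Let $\Omega$ be a smooth domain with perimeter $L$. Write $e(\theta)=(\cos\theta,\sin\theta)$, so that $\gamma'=e(n+\pi/2)$ and $n(s+L)=n(s)+2\pi$. Put

$$a(s)=\max_{t\le s}n(t)-\frac\pi2,\qquad b(s)=\min_{t\ge s}n(t)+\frac\pi2. \tag{2.1}$$

These functions are continuous and non-decreasing, and they increase by $2\pi$ over a period. Also

$$n-\frac\pi2\le a,\qquad b\le n+\frac\pi2,\qquad b-a\ge\pi-\Delta. \tag{2.2}$$

**DEFINITION 2-A**

A half-line issuing from $z\in\Omega$ is an *escape line* if its direction is $e(\theta)$ with $a(s)<\theta<b(s)$, where $\gamma(s)$ is the first point at which it meets $\partial\Omega$.

A point $z\in\Omega$ is a *hub* if $0$ is a convex combination of the unit directions of escape lines from $z$.

An *exit field* is a $C^\infty$ function $\theta(s)$ with $\theta'>0$, $\theta(s+L)=\theta(s)+2\pi$ and $a<\theta<b$.

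By (2.2), an escape line meets the boundary transversally at its first point of contact. That point therefore varies continuously with the half-line. Consequently, *a small change in the origin or the direction of an escape line gives another escape line.*

**LEMMA 2-B**

*If $\theta$ is an exit field, the half-lines $r_s=\{\gamma(s)+te(\theta(s))\mid t\ge0\}$, $0\le s<L$, are pairwise disjoint, and their union is the complement of $\Omega$.*

Proof: The map $(t,s)\mapsto\gamma(s)+te(\theta(s))$ has Jacobian $\cos(\theta-n)+t\theta'$, which is positive. For $y\notin\partial\Omega$, the number of preimages of $y$ is therefore the winding number about $y$ of the curve $t=T$, for large $T$, minus the winding number of $\gamma$. The first of these is $1$. Hence the points of $\Omega$ have no preimage, and those outside $\operatorname{cl}\Omega$ have exactly one. The map is open for $t>0$, so no point with $t>0$ is sent to $\partial\Omega$.

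**LEMMA 2-C**

*Suppose that $\Delta<\pi$. Let $\sigma$ be a $C^\infty$ function with $\sigma'>0$ and $\sigma(s+L)=\sigma(s)+2\pi$. Let finitely many points be given (possibly none), near each of which $\sigma$ is affine and $a<\sigma<b$. Then some exit field agrees with $\sigma$ near these points.*

Proof: For small $\varepsilon>0$, the function
$$\theta_0=\max\{a+\varepsilon,\ \min\{\sigma,\ b-\varepsilon\}\}$$
is continuous and non-decreasing. It lies between $a+\varepsilon$ and $b-\varepsilon$, and it equals $\sigma$ near the given points. Convolve it with an even mollifier of small support, obtaining $\theta_1$. Then $(1-\varepsilon')\theta_1+\varepsilon'\sigma$ has the required properties for small $\varepsilon'>0$.

**LEMMA 2-D**

*Suppose that two escape lines from $z$ first meet the boundary at $\gamma(s)$ and $\gamma(\bar s)$, where $s<\bar s<s+L$. Let $\theta$ and $\bar\theta$ be their angles, determined as in 2-A. Then $0<\bar\theta-\theta<2\pi$.*

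Proof: Go from $z$ to $\gamma(s)$, along the boundary to $\gamma(\bar s)$, and back to $z$. This simple closed curve encloses a part of $\Omega$, so it is positively oriented. Its exterior angles at $\gamma(s)$ and $\gamma(\bar s)$ are $n(s)+\pi/2-\theta$ and $\bar\theta+\pi/2-n(\bar s)$, both in $(0,\pi)$. Its exterior angle at $z$ is $\pi-\omega$, where $\omega\in(0,2\pi)$ is the interior angle.

By the theorem of turning tangents [3, §4-5], these three angles and the total curvature $n(\bar s)-n(s)$ add up to $2\pi$. Thus $\bar\theta-\theta=\omega$.

## SECTION THREE

### The Criterion

The main result is the following.

**THEOREM 3-A**

*For a smooth domain $\Omega$, the following conditions are equivalent:*

(a) *$\Omega$ is a nondegenerate Legendre domain;*

(b) *$\Delta<\pi$, and an escape line issues from every point of $\Omega$;*

(c) *$\Delta<\pi$, and $\Omega$ has a hub.*

*When they hold, $f$ can be taken of class $C^\infty$, and $\partial C$ can be taken to be a $C^\infty$ curve of positive curvature.*

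Proof: (a) implies (b): The gradient of $f$ is an orientation-preserving diffeomorphism from a neighborhood of $\operatorname{cl}C$ to a neighborhood of $\operatorname{cl}\Omega$. Define $x(s)\in\partial C$ by $\nabla f(x(s))=\gamma(s)$, and let $e(\theta(s))$ be the outward normal to $C$ there.

The Hessian is positive definite, so $x'\cdot\gamma'>0$. We can therefore determine $\theta$ continuously with $|\theta-n|<\pi/2$. Since $C$ is convex, $\theta$ is non-decreasing. For $t\le s$ we thus have $n(t)-\pi/2<\theta(t)\le\theta(s)$. Together with the corresponding inequality for $t\ge s$, this gives

$$a(s)<\theta(s)<b(s)\quad\text{for all }s. \tag{3.1}$$

For $t\le s$ we also have $n(t)-n(s)<\theta(t)-\theta(s)+\pi\le\pi$. Hence $\Delta<\pi$.

Now let $z\in\Omega$. Choose $x=x(s)$ to maximize the function $\xi\mapsto z\cdot\xi-f(\xi)$ over the *boundary* of $C$, and put $\nu=e(\theta(s))$. The tangential derivative vanishes at $x$, so $z=\gamma(s)-\tau\nu$ for some $\tau$. If $\tau\le0$, then $x$ would maximize this strictly concave function over all of $\operatorname{cl}C$. But its only maximizer there is the interior point at which $\nabla f=z$. Hence $\tau>0$.

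Let $y=z+\lambda\nu$, where $0\le\lambda<\tau$. Since $\nu$ is normal to $C$ at $x$, the point $x$ also maximizes $y\cdot\xi-f(\xi)$ over $\partial C$. It does not maximize this function over $\operatorname{cl}C$, because the inward derivative at $x$ is $\tau-\lambda>0$. The maximum over $\operatorname{cl}C$ is therefore attained in $C$, which means that $y\in\Omega$.

Thus the half-line from $z$ in the direction $\nu$ first meets $\partial\Omega$ at $\gamma(s)$. By (3.1) it is an escape line.

(b) implies (c): Take an exit field $\theta$, using 2-C. For small $t_0$, the points $\gamma(s)-te(\theta(s))$ with $0\le t<t_0$ parametrize a collar of $\partial\Omega$ in $\operatorname{cl}\Omega$. The vector field $e(\theta(s))$ is continuous on this collar, and it points along an escape line when $t>0$. Every other point of $\Omega$ has a neighborhood, with closure in $\Omega$, on which some constant unit vector points along an escape line.

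A partition of unity now yields a continuous vector field $v$ on $\operatorname{cl}\Omega$. It equals $e(\theta)$ on $\partial\Omega$, and at each $z\in\Omega$ it is a convex combination of directions of escape lines from $z$. Its winding number along $\partial\Omega$ is $1$. Hence it vanishes at some point of $\Omega$, and that point is a hub.

The fact that (c) implies (a), together with the last assertion of the theorem, will be proved in §4.

## SECTION FOUR

### Construction of the Function

Given an exit field $\theta$, define affine functions $d_u$ on the plane by

$$d_u(y)=e(\theta(u)+\pi/2)\cdot(y-\gamma(u)).$$

Thus $d_u$ is the signed distance from the line containing $r_u$. We have $d_u(\gamma(s))=\int_u^s\cos(\theta(u)-n(v))\,dv$. Hence there are constants $c,\rho>0$ such that

$$\frac{d_u(\gamma(s))}{s-u}\ge c\qquad\text{for }0<|s-u|\le\rho. \tag{4.1}$$

A *weight* will mean a continuous non-negative function $w$ of period $L$. For a weight $w$, consider the oriented integral

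$$P_w(t,s)=\int_t^s w(u)\,d_u(\gamma(s))\,du.$$

We call $w$ *balanced* if the affine function $\int_0^L w(u)\,d_u\,du$ is identically zero. In that case $P_w$ has period $L$ in each argument.

Remark: Balance says that forces of density $w$ along the half-lines $r_u$ have no resultant and no moment. The quantities $P_w$ are partial moments. Sign conditions of this kind occur in Milton's study of webs under tension [9].

We first reduce the problem to finding a weight. The smoothing in the next proof is of a standard kind; compare Ghomi [6].

**LEMMA 4-A**

*Suppose that $w$ is a positive balanced $C^\infty$ weight, and that $P_w(t,s)>0$ whenever $s-t$ is not a multiple of $L$. Then $\Omega$ is a nondegenerate Legendre domain, with the smoothness asserted in 3-A.*

Proof: Define periodic functions $x$ and $\varphi$ by
$$\int_0^s w(u)\,d_u(y)\,du=x(s)\cdot y-\varphi(s).$$
Then $x'=w\,e(\theta+\pi/2)$ and $\varphi'=x'\cdot\gamma$. The tangent angle of the closed curve $x$ has positive derivative and total increase $2\pi$. This curve therefore has positive curvature and bounds an open convex set $C$, with outward normal $\nu=e(\theta)$. By the hypothesis, (4.1) and compactness, there is a constant $c_1>0$ such that

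$$\varphi(t)-\varphi(s)-\gamma(s)\cdot(x(t)-x(s))=P_w(t,s)\ge c_1|x(t)-x(s)|^2. \tag{4.2}$$

Near $\partial C$, put
$$f_1(x(s)+\tau\nu(s))=\varphi(s)+\tau\,\gamma(s)\cdot\nu(s)+M\tau^2.$$
Then $\nabla f_1(x(s))=\gamma(s)$. The Hessian of $f_1$ takes the value $x'\cdot\gamma'>0$ on the tangent vector $x'$. For large $M$ it is therefore positive definite along $\partial C$, and hence on a collar $|\tau|\le\tau_0$.

Next, for $\kappa>0$, put
$$A(\xi)=\max_s\big\{\varphi(s)+(\gamma(s)-\kappa\nu(s))\cdot(\xi-x(s))+\kappa|\xi-x(s)|^2\big\}.$$
The function $A(\xi)-\kappa|\xi|^2$ is convex. Since $\nu(s)\cdot(x(s)-x(t))=O(|x(s)-x(t)|^2)$, inequality (4.2) shows that $A=f_1$ on $\partial C$ if $\kappa$ is small. On the other hand, if $0<\tau_1<\min\{\tau_0,\kappa/M\}$, then
$$A(x(s)-\tau_1\nu(s))\ge\varphi(s)-\tau_1\gamma(s)\cdot\nu(s)+\kappa\tau_1>f_1(x(s)-\tau_1\nu(s)).$$
Mollify $A$ and subtract a small constant. This gives a $C^\infty$ function $f_2$ with positive definite Hessian, such that $f_2<f_1$ on $\partial C$ and $f_2>f_1$ on the curve $\tau=-\tau_1$.

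Let $\chi$ be an even convex $C^\infty$ function that equals the absolute value outside a sufficiently short interval about $0$. Put
$$f=\tfrac12(f_1+f_2)+\chi\big(\tfrac12(f_1-f_2)\big)$$
between the two curves, $f=f_2$ inside the inner curve, and $f=f_1$ just outside $C$. These definitions fit together smoothly. Between the curves, the Hessian of $f$ is a convex combination of those of $f_1$ and $f_2$, plus a positive semidefinite term. It is therefore positive definite throughout.

The map $\nabla f$ is one-to-one on $\operatorname{cl}C$ and carries $\partial C$ onto $\partial\Omega$. Hence $\nabla f(C)$ is a bounded open set, disjoint from $\partial\Omega$, whose boundary lies in $\partial\Omega$. It must be $\Omega$.

**From now on in this section we assume 3-A(c), and take the hub as origin.**

The origin is a convex combination of at most three directions of escape lines. If it lies between two opposite directions, replace one of them by two nearby directions, one on each side. Thus we can choose three directions $e_1,e_2,e_3$ of escape lines with $0$ interior to their triangle.

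By 2-D, we can number them so that the first points of contact $\gamma(s_i)$ and the angles $\theta_i$ satisfy
$$s_i<s_{i+1},\qquad 0<\theta_{i+1}-\theta_i<\pi,\qquad a(s_i)<\theta_i<b(s_i).$$
Here $s_{i+3}=s_i+L$ and $\theta_{i+3}=\theta_i+2\pi$.

Use 2-C to fix an exit field with $\theta(s_i)=\theta_i$. Choose its slope at $s_1$ to differ from that of the polar angle $\psi$ of $\gamma$. Since $d_u(0)=|\gamma(u)|\sin(\theta(u)-\psi(u))$, it follows that

$$d_u(0)\text{ changes sign at }u=s_1. \tag{4.3}$$

Let $D_i$ be the closed sector spanned by $e_i$ and $e_{i+1}$. Let $\lambda_i$ be the linear function equal to $1$ at both these vectors, and put $h=\max_i\lambda_i$. Then $h=\lambda_i$ precisely on $D_i$. The function $\lambda_i-\lambda_{i-1}$ vanishes at $e_i$ and is positive at $e_{i+1}$. Therefore

$$\lambda_i-\lambda_{i-1}=m_i\,d_{s_i}\ \text{ with } m_i>0,\qquad \sum_{i=1}^3m_i\,d_{s_i}=0. \tag{4.4}$$

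By 2-B, the half-line from $0$ through $e_i$ meets $\partial\Omega$ only at $\gamma(s_i)$. By (4.1), the boundary enters $D_i$ at that point. Consequently

$$\gamma(s)\in\operatorname{int}D_i\qquad\text{for }s_i<s<s_{i+1}. \tag{4.5}$$

The next lemma produces a weight that works on each of the three arcs separately.

**LEMMA 4-B**

*There exist $\eta>0$ and a positive $C^\infty$ weight $w_1$ with the following properties. Put $J_i=[s_i-\eta,\ s_{i+1}+\eta]$. Then $2\eta<s_{i+1}-s_i$ for all $i$, and:*

(a) *$P_{w_1}(t,s)>0$ whenever $t$ and $s$ are distinct points of one $J_i$;*

(b) *$(s-u)\,d_u(\gamma(s))\ge0$ whenever $|u-s_i|\le\eta$ and $s\in J_{i-1}\cup J_i$.*

Proof: Let $u$ and $s$ be distinct points of $[s_i,s_{i+1}]$ at which the sign is unfavorable, that is, $(s-u)\,d_u(\gamma(s))\le0$. Along $r_s$ the function $d_u$ has slope $\sin(\theta(s)-\theta(u))$, which has the sign of $s-u$. Hence $r_s$ meets the line $d_u=0$ at some point $p$.

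By 2-B, $p$ does not belong to $r_u$. Thus $p=\gamma(u)-\tau e(\theta(u))$ with $\tau>0$. Since $\lambda_i$ is positive at both $e(\theta(u))$ and $e(\theta(s))$, we obtain
$$\lambda_i(\gamma(u))>\lambda_i(p)\ge\lambda_i(\gamma(s)).$$
By (4.1), the unfavorable pairs have $|s-u|>\rho$, and they form a compact set. So there is a constant $\mu>0$ such that $h(\gamma(u))\ge h(\gamma(s))+\mu$ for all of them.

Now try the weight $w(u)=\exp(-K\,h(\gamma(u)))$. If $0<|s-t|\le\rho$, then $P_w(t,s)>0$ by (4.1), as it is for any positive weight. If $t,s\in[s_i,s_{i+1}]$ and $|s-t|>\rho$, then
$$e^{Kh(\gamma(s))}P_w(t,s)\ \ge\ c\int_0^\rho v\,e^{-K\Lambda v}\,dv\ -\ L\,(\operatorname{diam}\Omega)\,e^{-K\mu},$$
where $\Lambda$ is a Lipschitz constant of $h$. The first term has order $K^{-2}$, so the right side is positive for large $K$. Fix such a $K$. Then $P_w>0$ for all distinct $t,s\in[s_i,s_{i+1}]$.

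For pairs with $|s-t|\ge\rho$, compactness shows that positivity persists when the intervals are slightly enlarged and $w$ is replaced by a nearby positive $C^\infty$ weight $w_1$. Closer pairs are covered by (4.1). This proves (a).

By (4.5), the inequality in (b) is strict when $u=s_i$ and $s\in[s_{i-1},s_{i+1}]$, $s\ne s_i$. It persists for small $\eta$ by the same compactness argument.

It remains to balance the weight and to treat points on different arcs. Both are done by concentrating mass near the three escape lines.

Proof that (c) implies (a) in Theorem 3-A: For $0<\zeta\le\eta$, let $N_i=[s_i-\zeta,\ s_i+\zeta]$, and let $N$ be the union of these intervals. Consider the affine functions $\int_0^Lw(u)\,d_u\,du$, where $w$ ranges over the $C^\infty$ weights supported in $N$. They form a convex cone in the three-dimensional space of affine functions.

We claim that this cone is the whole space. Otherwise some non-zero linear functional is non-negative at every $d_u$ with $u\in N$. By (4.4) it vanishes at each $d_{s_i}$. These span the linear functions, so the functional is a multiple of evaluation at $0$. This contradicts (4.3).

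We can therefore find $C^\infty$ weights $w_0\ne0$ and $w_2$, supported in $N$, such that $w_0$ and $w_1+w_2$ are balanced. Normalize $w_0$ to have integral $m_1+m_2+m_3$ over a period. For $\varepsilon>0$, the weight
$$w=w_0+\varepsilon(w_1+w_2)$$
is smooth, positive and balanced. We shall verify the remaining hypothesis of 4-A when $\zeta$, and then $\varepsilon$, are chosen small enough.

*Case 1: after shifts by multiples of $L$, the points $t\neq s$ belong to one $J_i$.* The interval between them meets $N$ only in $N_i\cup N_{i+1}$. By 4-B(b), $P_{w_0}(t,s)$ and $P_{w_2}(t,s)$ are non-negative. By 4-B(a), $P_{w_1}(t,s)$ is positive. Hence $P_w(t,s)>0$.

*Case 2: no such shifts exist.* By (4.5) and compactness, there is a constant $c_0>0$, independent of $\zeta$, such that

$$h(\gamma(s))-\lambda_j(\gamma(s))\ge c_0\qquad\text{whenever }s\notin J_j \pmod L. \tag{4.6}$$

Let $M_i$ be the integral of $w_0$ over $N_i$. Balance gives $\sum M_id_{s_i}=O(\zeta)$. The only linear relations among the three $d_{s_i}$ are the multiples of the one in (4.4). Hence $M_i=m_i+O(\zeta)$.

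Let $\ell_t$ be the primitive of $w_0(t)\,d_t$ that equals $\lambda_1$ between $N_1$ and $N_2$. By (4.4), $\ell_t=\lambda_j+O(\zeta)$ when $t$ lies between $N_j$ and $N_{j+1}$. When $t\in N_j$, the function $\ell_t$ is within $O(\zeta)$ of a convex combination of $\lambda_{j-1}$ and $\lambda_j$. These estimates are uniform in $t$ and in the choice of $w_0$. In particular
$$\ell_s(\gamma(s))=h(\gamma(s))+O(\zeta).$$

Each $\lambda_j$ used in the approximation to $\ell_t$ has $t\in J_j$. In the present case, (4.6) therefore applies to it. It follows that
$$P_{w_0}(t,s)=\ell_s(\gamma(s))-\ell_t(\gamma(s))\ge c_0-O(\zeta).$$
Fix $\zeta$ so that the right side exceeds $c_0/2$. The function $P_{w_1+w_2}$ is bounded, so $P_w>0$ for all pairs in Case 2 if $\varepsilon$ is small.

Lemma 4-A now completes the proof of Theorem 3-A.

## SECTION FIVE

### The Right-Angle Bound

**THEOREM 5-A**

*Every smooth domain with $\Delta\le\pi/2$ is a nondegenerate Legendre domain.*

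Proof: We verify 3-A(b). Given $z\in\Omega$, let $\gamma(s)$ be a nearest boundary point. The half-line from $z$ through $\gamma(s)$ first meets the boundary there, and its direction is $e(n(s))$. Since $\Delta\le\pi/2$, we have
$$a(s)\le n(s)\le b(s),\qquad a(s)<b(s).$$
If $a(s)<n(s)<b(s)$, this half-line is an escape line.

Suppose that $n(s)=a(s)$. The maximum in (2.1) then exceeds $n(s)$ by $\pi/2$, so $a$ is constant near $s$. Turn the half-line slightly counterclockwise, to an angle $\theta>n(s)$. Its first point of contact $\gamma(\bar s)$ is near $\gamma(s)$, and
$$a(\bar s)=n(s)<\theta<b(\bar s).$$
It is now an escape line. If $n(s)=b(s)$, turn it clockwise instead.

The constant cannot be increased, even if strict convexity and all conditions at the boundary of $C$ are dropped.

**THEOREM 5-B**

*Let $\pi/2<\delta<\pi$ and $0<\varepsilon<1$. There is a smooth domain $\Omega$ with back-turn $\delta$, lying between the discs of radii $1-\varepsilon$ and $1+\varepsilon$ about $0$, such that $\Omega\ne\nabla f(C)$ for every differentiable convex function $f$ on every open convex set $C\subset\mathbb R^2$.*

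Proof: *The domain.* Let $\alpha=2\pi/m$, where the integer $m$ is so large that $\alpha<\pi-\delta$ and $\alpha/2<\delta-\pi/2$. For small $\kappa>0$, put
$$\beta_2=\frac\pi2+\frac\alpha2-\kappa,\qquad \beta_1=\beta_2-(\pi-\delta).$$
Then

$$\alpha<\beta_1<\beta_2<\frac\pi2+\frac\alpha2. \tag{5.1}$$

Let $y_i=e(i\alpha)$, with indices modulo $m$. The half-line from $y_i$ at angle $i\alpha+\beta_2$ passes just outside $y_{i+1}$. Since $\alpha+\beta_1<\beta_2$, it meets the half-line from $y_{i+1}$ at angle $(i+1)\alpha+\beta_1$. The point of intersection $p_i$ is within $O(\kappa)$ of $y_{i+1}$.

For small $\kappa$, the vertices $y_0,p_0,y_1,p_1,\dots$ define a simple polygon. It is a regular $m$-gon with a small hook at each corner. Its tangent turns through $\alpha+\delta$ at each $p_i$ and through $-\delta$ at each $y_i$. Near $y_i$, its complement is the sector of angles from $i\alpha+\beta_1$ to $i\alpha+\beta_2$.

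Round off every corner by a short smooth arc along which the tangent turns monotonically. This gives a smooth domain $\Omega$ with back-turn $\delta$. It lies between the prescribed discs if $m$ is large and $\kappa$ and the roundings are small.

Below, $m$ and $\kappa$ are fixed, and $o(1)$ refers to the size of the roundings. Choose $q_i\in\partial\Omega$ with $q_i=y_i+o(1)$. Since $y_i$ is a re-entrant vertex, $q_i$ is interior to the convex hull of $\Omega$. Moreover, any half-line from $q_i$ that avoids $\Omega$ has angle $i\alpha+\beta$, where

$$\beta_1-o(1)\le\beta\le\beta_2+o(1). \tag{5.2}$$

*The half-lines forced by $f$.* Suppose that $\Omega=\nabla f(C)$. Extend $f$ by $+\infty$, let $F$ be its closure, and let $g=F^*$. We have $\Omega\subset\operatorname{dom}g$, so $q_i$ is interior to $\operatorname{dom}g$. Thus $g$ has a subgradient $x_i$ at $q_i$, and $q_i\in\partial F(x_i)$ [10, 2-H and 2-I].

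Since $q_i\notin\Omega$, the point $x_i$ lies on the boundary of $C$. Let $\nu_i$ be a unit outward normal to $C$ at $x_i$. Then the half-line
$$H_i=\{q_i+t\nu_i\mid t\ge0\}$$
is contained in $\partial F(x_i)$. The affine function $\ell_i(y)=x_i\cdot y-F(x_i)$ therefore satisfies

$$\ell_i\le g\ \text{ everywhere},\qquad \ell_i=g\ \text{ on }H_i. \tag{5.3}$$

The half-line $H_i$ avoids $\Omega$. Indeed, if $q_i+t\nu_i=\nabla f(x)$ with $x\in C$ and $t>0$, the monotonicity of $\partial F$ gives $\nu_i\cdot(x-x_i)\ge0$. This is impossible for an interior point $x$. Hence the direction of $H_i$ obeys (5.2).

*The contradiction.* Let $\alpha<\beta<\pi/2+\alpha/2$. The half-line from $y_i$ at angle $i\alpha+\beta$ crosses the half-line from $0$ through $y_{i+1}$ transversally, at the distance
$$\frac{\sin\beta}{\sin(\beta-\alpha)}>1$$
from $0$. By (5.1) and (5.2), the same therefore happens for $H_i$ and $q_{i+1}$ when the roundings are small. That is, there is a point $z_i\ne q_i$ of $H_i$ with $q_{i+1}=\mu_iz_i$, where $0<\mu_i<1$, and the line containing $H_i$ does not pass through $0$.

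Put $k_i=\ell_{i+1}-\ell_i$. By (5.3), $k_i\le0$ on $H_i$ and $k_i(q_{i+1})\ge0$. Thus
$$(1-\mu_i)\,k_i(0)=k_i(q_{i+1})-\mu_i\,k_i(z_i)\ge0.$$
The functions $k_i$ add up to zero, so $k_i(0)=0$ for every $i$. The same formula then gives $k_i(z_i)=0$. Since $z_i$ is not the endpoint of $H_i$, the function $k_i$ vanishes on all of $H_i$. It also vanishes at $0$, so it is identically zero.

All the points $x_i$ therefore coincide, and all the $\nu_i$ are outward normals to $C$ at this one point. By (5.2), every direction in the plane makes an angle of at most
$$\tfrac12(\pi-\delta)+\tfrac12\alpha+o(1)<\frac\pi2$$
with some $\nu_i$. But for $x\in C$, the vector $x-x_0$ makes an obtuse angle with every $\nu_i$. This contradiction proves the theorem.

Remark: Between $\pi/2$ and $\pi$, the back-turn alone does not decide the question. Suppose that every half-line from some $z\in\Omega$ meets $\partial\Omega$ just once, and transversally. The argument for (3.1) shows that the polar angle about $z$ is an exit field. Thus $\Delta<\pi$ and $z$ is a hub, so 3-A applies. A disc with one symmetric V-shaped notch, suitably rounded, has this property and can have any back-turn in $(0,\pi)$.

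Remark: These results can be read in terms of optimal transport for the quadratic cost [1]. Let $\Omega$ satisfy the conditions of 3-A. Then every smooth positive probability density on $\operatorname{cl}\Omega$ is obtained from one on a bounded convex domain by an optimal map that is a diffeomorphism up to the boundary: pull the density back by $\nabla f$.

For the domains in 5-B, no optimal map from a positive density on a bounded open convex set can be continuous and have range $\Omega$. Such a map would be the gradient of a differentiable convex function. The obstruction in [4] requires a back-turn greater than $\pi$, whereas this one occurs at every back-turn between $\pi/2$ and $\pi$.
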